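\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\C}[1]{\mathcal{C}^{#1}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{One release or several? Optimal controls of arbitrary form for time-periodic bistable ODEs, application to \textit{Wolbachia}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for the cheapest release of individuals that drives a time-periodic bistable equation from the state $0$ to the basin of attraction of $1$. Nadin, Nahmani and Vauchelet proved that the cost of the best \emph{single short pulse} tends to an explicit constant $C^*$, and asked whether two releases can do better. Here all nonnegative controls and measures compete. We give a necessary and sufficient condition on the nonlinearity for $C^*$ to be the true minimal cost for every carrying capacity. When it fails, two releases can do better, and the gain can be arbitrarily large. We also find the first-order correction to $C^*$, which selects the limiting release times. When single impulses are strictly optimal, we show that every optimal control under a large bound on the release rate is exactly one pulse. For the reduced \textit{Wolbachia} model, one release is optimal for every seasonal profile if and only if the invasion threshold is at most an explicit critical value. This value always exceeds $1/2$.

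\paragraph{Keywords:} Bistable equation, periodic environment, impulsive control, bang-bang control, population replacement, \textit{Wolbachia}

\paragraph{MSC:} 34H05, 49N25, 49K15, 92D25
\end{abstract}

\section{Introduction and main results}

\subsection{Biological motivation}

In a population replacement program, individuals of a new type are released into a resident population until they can take over unaided. The standard example is the release of mosquitoes carrying \textit{Wolbachia}. The proportion $p$ of the new type has bistable dynamics \cite{barton}, so it must be pushed across a threshold. In a seasonal habitat this threshold moves, and so does the number of individuals needed to change $p$ by a given amount. One must then decide when to release, and also whether to split the stock.

In a constant environment the second question is settled. The work \cite{almeida19} maximizes the final proportion under bounds on the stock and on the release rate, and finds a single phase at maximal rate. The article \cite{almeidachap} obtains the same structure when the cost of reaching the threshold is minimized. Instant releases are optimized in an epidemiological model in \cite{almeida24}.

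The closest work is that of Nadin, Nahmani and Vauchelet \cite{nnv}, whose periodic framework we adopt. Their main theorem identifies the limiting cost and timing of a control that is \emph{assumed} to be one short rectangular pulse. They compare one impulse with two for nonlinearities $m(t)\tilde f(p)$ with $m>0$, and leave the general case open \cite[Proposition 8 and Remark 6]{nnv}. For \textit{Wolbachia}, they support the restriction to one pulse by simulations.

The present paper makes no assumption on the form of the control. We determine when one pulse is the right form, and we sharpen the asymptotics of \cite{nnv}.

\subsection{Differential equation without control}

Consider $p'=f(t,p)$, where $f:\R\times[0,1]\to\R$ satisfies:

\smallskip
\textbf{(H1)} $f$ is $\C1$.

\textbf{(H2)} $f(t+T,p)=f(t,p)$ for all $t,p$.

\textbf{(H3)} $f(\cdot,0)=f(\cdot,1)=0$.

\textbf{(H4)} $\partial_pf(\cdot,0)$ and $\partial_pf(\cdot,1)$ have negative mean over a period.
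\smallskip

The Poincar\'e map is increasing and fixes $0$ and $1$, with derivative less than $1$ at both points. It therefore has a largest fixed point in $(0,1)$, and it lies above the identity between that point and $1$. Hence there is a maximal $T$-periodic solution $p_M$ with values in $(0,1)$, and a solution tends to $1$ exactly when it lies strictly above $p_M$. See \cite{contri} and \cite[Propositions 1--3]{nnv}, where $f$ is taken $\C2$.

\subsection{Optimal control problem}

\paragraph{Control equation.} A release at rate $u\geqslant0$ acts through
\begin{equation}\label{eq:p}
p'=f(t,p)+\frac{u(t)}{K(t)}\,g(p),\qquad p=0\text{ before the first release},
\end{equation}
where the weight $g$ and the carrying capacity $K$ satisfy:

\smallskip
\textbf{(H5)} $g$ is Lipschitz and strictly decreasing on $[0,1]$, with $g(0)=1$ and $g(1)=0$.

\textbf{(H6)} $K$ is continuous, positive and $T$-periodic.
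\smallskip

The function $G(p)=\int_0^p1/g$ maps $[0,1)$ onto $[0,\infty)$. As in \cite{nnv}, we use it as a change of variable, and we set
\[
y=G(p),\qquad h(t,y)=\frac{f(t,p)}{g(p)},\qquad Y=G(p_M),\qquad Z=KY,
\]
\[
C^*=\min Z,\qquad \T=\{t\in\R: Z(t)=C^*\}.
\]

\begin{definition}
A \emph{strategy} is a finite nonnegative measure $\mu$ on $\R$ with compact support. Its \emph{cost} is $|\mu|=\mu(\R)$. Its state is the right-continuous function $y$ that vanishes to the left of $\supp\mu$ and solves
\begin{equation}\label{eq:y}
y(t)=\int_{-\infty}^t h(\tau,y(\tau))\dd\tau+\int_{(-\infty,t]}\frac{\mathrm d\mu}{K}.
\end{equation}
The strategy is \emph{admissible} if $y(t)\geqslant Y(t)$ for some $t$, and hence for all later $t$.
\end{definition}

For $\mu=u\dd t$, equation \eqref{eq:y} is \eqref{eq:p}. At an atom, it is the jump rule of \cite[Proposition 4]{nnv}; see also \cite{nedeljkov,almeida24}. By periodicity, allowing negative times changes no minimal cost. A solution of the equation without release is called \emph{free}.

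Replacement, that is $p\to1$, occurs exactly when $y(t)>Y(t)$ for some $t$. An admissible strategy achieves this after an arbitrarily small extra release. So the infima below are also the minimal costs of replacement.

Admissibility and replacement depend only on the values of $h$ on $\{0\leqslant y\leqslant Y(t)\}$. We therefore modify $h$ outside the strip $0\leqslant y\leqslant1+\max Y$ so that it is continuous on $\R^2$, $T$-periodic in $t$, globally Lipschitz in $y$, and $\C1$ whenever $g$ is. Then \eqref{eq:y} has a unique global solution, which is nonnegative and increases with $\mu$.

\paragraph{Minimal costs.} Our problems are
\[
\boxed{\;V_\infty=\inf\{|\mu|:\mu\text{ admissible}\},\qquad
V_M=\inf\Bigl\{\int u:\ u\dd t\text{ admissible},\ 0\leqslant u\leqslant M\Bigr\}.\;}
\]
The impulse $Z(t)\delta_t$ is admissible for every $t$, so $V_\infty\leqslant C^*$.

The problem of \cite{nnv} is more restricted. Let $c(t,\ell)$ be the least $c$ for which the pulse $\frac c\ell\ind{[t-\ell,t]}$ is admissible. Set $C_S^*=\min_tc(t,1/S)$, and let $t_S$ be any minimizer. Theorem 1 of \cite{nnv} states that $C_S^*\to C^*$ as $S\to\infty$, and that $t_S$ converges, modulo $T$ and along a subsequence, to a point of $\T$.

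\subsection{Releases of arbitrary form}

Let $\varphi(t,p)=\dfrac{f(t,p)}{g(p)G(p)}$ for $0<p<1$, and $\varphi(t,0)=\partial_pf(t,0)$. Consider the condition:

\smallskip
\textbf{(H7)} $\varphi(t,p)\leqslant\varphi(t,p_M(t))$ for all $t$ and all $0<p<p_M(t)$.

\begin{theorem}\label{th:all}
Assume (H1)--(H5).
\begin{enumerate}[label=(\roman*)]
\item For every $K$ satisfying (H6), $V_M\to V_\infty$ as $M\to\infty$. If $K$ is Lipschitz, then $V_M-V_\infty=O(1/M)$.
\item If (H7) holds, then $V_\infty=C^*$ for every $K$ satisfying (H6). More precisely, every admissible $\mu$ satisfies
\begin{equation}\label{eq:excess}
|\mu|-C^*\geqslant\int\Bigl(1-\frac{C^*}{Z}\Bigr)\dd\mu\geqslant0.
\end{equation}
\item If (H7) fails, then for $K=1/Y$ some admissible strategy made of two impulses costs less than $C^*$.
\end{enumerate}
\end{theorem}

Under (H7), both conclusions of \cite[Theorem 1]{nnv} thus extend to arbitrary controls. The minimal cost $V_M$ tends to $C^*$, and by \eqref{eq:excess} almost optimal controls put almost all their mass near $\T$.

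\begin{remark}
Part (iii) answers the question of \cite[Remark 6]{nnv} in the negative. In Subsection \ref{sec:examples} we show that (H7) can fail for a cubic that is bistable at every time, and that $V_\infty/C^*$ can be arbitrarily small under (H1)--(H6).
\end{remark}

\subsection{Asymptotic expansion for short pulses}

When $K$ is $\C1$, set $\kappa=K'/K$ and $z=Ky$. Equation \eqref{eq:y} becomes
\begin{equation}\label{eq:z}
\mathrm dz=H(t,z)\dd t+\mathrm d\mu,\qquad H(t,z)=\kappa(t)z+K(t)\,h\bigl(t,z/K(t)\bigr),
\end{equation}
and $Z$ is a free solution. We write $z_\mu$ for the solution of \eqref{eq:z}, and $H_t,H_z$ for partial derivatives. Define
\[
\Gamma(t)=-\int_0^1H(t,\theta Z(t))\dd\theta
=-\frac{K'(t)Y(t)}2-\frac{K(t)}{Y(t)}\int_0^{p_M(t)}\frac{f(t,p)}{g(p)^2}\dd p,
\]
\[
\Gamma^*=\min_\T\Gamma,\qquad \T^*=\{t\in\T:\Gamma(t)=\Gamma^*\}.
\]
Some statements need a little more regularity, which makes $H$ of class $\C1$ and $Z$ of class $\C2$:

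\smallskip
\textbf{(H8)} $g$ is $\C1$ and $K$ is $\C2$.

\begin{theorem}\label{th:pulse}
Assume (H1)--(H6), with $K$ of class $\C1$. As $S\to\infty$,
\[
C_S^*=C^*+\frac{\Gamma^*}{S}+o\Bigl(\frac1S\Bigr),\qquad \dist(t_S,\T^*)\to0.
\]
If (H8) holds and $Z''>0$ on $\T$, the remainder is $O(1/S^2)$ and the distance is $O(1/S)$.
\end{theorem}

\subsection{Exact form of the bounded optimal controls}

In this subsection we assume (H1)--(H6) and (H8).

\begin{definition}
Single impulses are \emph{strictly optimal} if the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item The only admissible strategies of cost at most $C^*$ are the measures $C^*\delta_{t^*}$ with $t^*\in\T$.
\item For $t^*\in\T$, the functions $H(t^*,\cdot)$ and $H_z(t^*,\cdot)$ have no common zero in $[0,C^*]$.
\item For $t^*\in\T$ and $t<t^*<t'$, one has $\int_t^{t^*}H_z(\tau,0)\dd\tau<0<\int_{t^*}^{t'}H_z(\tau,Z(\tau))\dd\tau$.
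\end{enumerate}
\end{definition}

The last two are nondegeneracy conditions. For instance, (S3) says that moving a small part of the impulse to another time is harmful at first order.

\begin{theorem}\label{th:bang}
Assume that single impulses are strictly optimal. There is $M_0$ such that, for $M\geqslant M_0$, the infimum $V_M$ is attained and every minimizer equals $M\ind{[t_M-V_M/M,\,t_M]}$ almost everywhere, for some $t_M$. Moreover $\Gamma^*>0$ and
\[
V_M=C^*+\frac{C^*\Gamma^*}{M}+o\Bigl(\frac1M\Bigr),\qquad\dist(t_M,\T^*)\to0.
\]
If $Z''>0$ on $\T$, the remainder is $O(1/M^2)$ and the distance is $O(1/M)$.
\end{theorem}

The competing controls may be spread over any number of periods. The expansion shows that the rate in Theorem \ref{th:all}(i) is sharp. The next two results serve to check the hypothesis.

\begin{proposition}\label{pr:star}
Suppose that, for all $t$, one has $\varphi(t,p)<\varphi(t,p_M(t))$ for $0\leqslant p<p_M(t)$ and $\partial_p\varphi(t,p_M(t))>0$. Then single impulses are strictly optimal.
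\end{proposition}

\begin{proposition}\label{pr:merge}
Condition (S1) holds under the two following assumptions.
\begin{enumerate}[label=\textup{(E\arabic*)}]
\item If $t_0<t_1$ and $z$ is a free solution with $0<z(t_0)\leqslant C^*$ and $z\geqslant z(t_0)$ on $[t_0,t_1]$, then $\int_{t_0}^{t_1}H_z(t,z(t))\dd t>0$.
\item If $0<z\leqslant C^*$ and $H(t,z)=0$, then $H_z(t,z)>0$.
\end{enumerate}
\end{proposition}

\subsection{Outline of the article}

Section \ref{sec:all} proves Theorem \ref{th:all} and gives two examples. Section \ref{sec:bounded} proves Theorems \ref{th:pulse} and \ref{th:bang} and the two propositions. Section \ref{sec:wol} treats the \textit{Wolbachia} model. There $f$ itself depends on $K$, so (H7) no longer decides the question. Theorem \ref{th:wol} gives the exact range of biological parameters for which one release is optimal in every seasonal environment.

\section{Releases of arbitrary form}\label{sec:all}

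\subsection{Approximation by bounded controls, proof of Theorem \ref{th:all}(i)}

\begin{proof}
Clearly $V_M\geqslant V_\infty$. Let $L$ be a Lipschitz constant of $h$ in $y$. For large $M$, define $\lambda>L$ by
\[
M=(\lambda+L)(C^*+1)\max K/\min K.
\]
Take a strategy $\mu$ that achieves replacement, with $|\mu|\leqslant C^*+1$ and state $y$. Set
\[
d(t)=\int_{(-\infty,t]}e^{-\lambda(t-s)}\frac{\mathrm d\mu(s)}{K(s)},\qquad
u=K\bigl[\lambda d+h(t,y)-h(t,y-d)\bigr].
\]
Then $0\leqslant u\leqslant(\lambda+L)Kd\leqslant M$. The function $\tilde y=y-d$ is absolutely continuous, and $\tilde y'=h(t,y)+\lambda d=h(t,\tilde y)+u/K$. So $\tilde y$ is the state produced by $u$.

To the right of $\supp\mu$, the gap $y-Y$ is at least a positive multiple of $e^{-Lt}$, while $d$ is a multiple of $e^{-\lambda t}$. Hence $\tilde y>Y$ at some time. Cutting $u$ there gives an admissible control. By Fubini's theorem,
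\[
V_M\leqslant(\lambda+L)\int Kd\leqslant|\mu|\Bigl(1+\frac L\lambda\Bigr)\sup_s\int_0^\infty\frac{K(s+r/\lambda)}{K(s)}e^{-r}\dd r .
\]
The supremum tends to $1$ because $K$ is positive, continuous and periodic. It is $1+O(1/\lambda)$ if $K$ is Lipschitz. Taking the infimum over $\mu$ concludes.
\end{proof}

\subsection{The criterion, proof of Theorem \ref{th:all}(ii) and (iii)}

\begin{proof}
The ratio $w=y/Y$ satisfies
\begin{equation}\label{eq:w}
\mathrm dw=R(t,w)\dd t+\frac{\mathrm d\mu}{Z},\qquad R(t,w)=\frac{h(t,wY(t))-w\,h(t,Y(t))}{Y(t)}.
\end{equation}
For $0\leqslant w\leqslant1$ we have $R(t,w)=w\bigl[\varphi(t,G^{-1}(wY(t)))-\varphi(t,p_M(t))\bigr]$. Thus (H7) means that $R\leqslant0$ on $\R\times[0,1]$.

Assume (H7) and let $\mu$ be admissible. By right-continuity there is a first time $t_1$ with $w(t_1)\geqslant1$. Then
\begin{equation}\label{eq:calib}
1\leqslant\int_{-\infty}^{t_1}R(t,w(t))\dd t+\int_{(-\infty,t_1]}\frac{\mathrm d\mu}Z\leqslant\int\frac{\mathrm d\mu}Z,
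\end{equation}
which gives \eqref{eq:excess}.

If (H7) fails, then $R(t_0,w_0)>0$ for some $t_0$ and some $w_0\in(0,1)$. With $K=1/Y$ we have $Z\equiv C^*=1$. Release $w_0$ at time $t_0$. For small $\eps>0$, the free solution reaches a value $w_1\in(w_0,1)$ at time $t_0+\eps$. Releasing $1-w_1$ at that time gives an admissible strategy of cost $1-(w_1-w_0)<1$.
\end{proof}

\subsection{Two examples}\label{sec:examples}

\paragraph{Separated variables.} Let $f=m(t)\tilde f(p)$. Here $m$ is $\C1$ and periodic with positive mean, and $\tilde f$ is $\C2$, has exactly three zeros $0<\bar\theta<1$, all simple, and is negative on $(0,\bar\theta)$. Then $p_M\equiv\bar\theta$ by \cite[Proposition 7]{nnv}, so (H7) holds if and only if $m\geqslant0$. If $m>0$ and (H8) holds, Proposition \ref{pr:star} and Theorem \ref{th:bang} apply.

Suppose instead that $m<0$ on an interval $[t_0,t_1]$. Fix any $K$ and replace $m$ by $nm$, which does not change $C^*$. After a fixed, arbitrarily small release at $t_0$, we have $p(t_1)\to\bar\theta$ as $n\to\infty$. The second release needed at $t_1$ then tends to $0$. Hence $V_\infty/C^*\to0$.

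\paragraph{A cubic that is bistable at all times.} Let $T=1/25$, $g=1-p$ and $f=p(1-p)(p-\theta(t))$. Take $\theta$ smooth and $T$-periodic, with values in $(0,1)$, mean $0.9$ and $\theta(0)=0.01$. Since $\bigl(\log\frac p{1-p}\bigr)'=p-\theta$, every periodic solution in $(0,1)$ has mean $0.9$, so there is only one. As $|f|\leqslant1/4$, we get $|p_M-0.9|\leqslant0.01$. Therefore
\[
\varphi(0,p_M(0))\leqslant\frac{0.91\times0.9}{|\log0.11|}<0.38<\frac{0.7\times0.69}{|\log0.3|}=\varphi(0,0.7),
\]
and (H7) fails.

\section{Pulses and bounded controls}\label{sec:bounded}

From now on, $L$ is a Lipschitz constant of $H$ in $z$.

\subsection{Cost of a short pulse, proof of Theorem \ref{th:pulse}}

\begin{lemma}\label{le:pulse}
If $K$ is $\C1$, then $c(t,\ell)=Z(t)+\ell\,\Gamma(t)+o(\ell)$ as $\ell\to0$, uniformly in $t$. Under (H8) the remainder is $O(\ell^2)$.
\end{lemma}

\begin{proof}
The state at the end of the pulse is continuous in $(t,c)$, and it is strictly increasing and unbounded in $c$. So $c(t,\ell)$ is characterized by $z(t)=Z(t)$, and is continuous and periodic in $t$. For this pulse, $0\leqslant z\leqslant Z$ and
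\begin{equation}\label{eq:cost}
c(t,\ell)=Z(t)-\int_{t-\ell}^tH(\tau,z(\tau))\dd\tau .
\end{equation}
The integrand is bounded, so $c(t,\ell)=Z(t)+O(\ell)$. By \eqref{eq:z}, $z(t-\ell+\theta\ell)=\theta Z(t)+O(\ell)$ for $\theta\in[0,1]$. Insert this in \eqref{eq:cost}. The result follows because $H$ is uniformly continuous on $\R\times[0,\max Z]$, and Lipschitz there under (H8).
\end{proof}

The next lemma is an elementary case of selection by a first-order development, an idea formalized in \cite{ab}.

\begin{lemma}\label{le:select}
Let $\gamma$ and $F_\eps$ be continuous and $T$-periodic, with $F_\eps=Z+\eps\gamma+o(\eps)$ uniformly. Let $t_\eps$ minimize $F_\eps$, and put $\gamma^*=\min_\T\gamma$. Then $\min F_\eps=C^*+\eps\gamma^*+o(\eps)$, and the distance from $t_\eps$ to $\T\cap\{\gamma=\gamma^*\}$ tends to $0$.

Suppose also that $Z$ is $\C2$ with $Z''>0$ on $\T$, that $\gamma$ is Lipschitz, and that $F_\eps=Z+\eps\gamma+O(\eps^2)$. Then this distance is $O(\eps)$ and $\min F_\eps=C^*+\eps\gamma^*+O(\eps^2)$.
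\end{lemma}

\begin{proof}
Comparing $t_\eps$ with a point of $\T\cap\{\gamma=\gamma^*\}$ gives the upper bound on $\min F_\eps$, and
\begin{equation}\label{eq:sel}
0\leqslant Z(t_\eps)-C^*\leqslant\eps\bigl(\gamma^*-\gamma(t_\eps)\bigr)+o(\eps).
\end{equation}
So each limit point of $t_\eps$ modulo $T$ lies in $\T$ and satisfies $\gamma\leqslant\gamma^*$. Thus $\gamma(t_\eps)\to\gamma^*$, and the lower bound follows from $Z(t_\eps)\geqslant C^*$.

Under the extra assumptions, $\T$ is discrete and $Z-C^*\geqslant c_0\dist(\cdot,\T)^2$ for some $c_0>0$. Let $d=\dist(t_\eps,\T)$. Then $\gamma^*-\gamma(t_\eps)\leqslant O(d)$, so \eqref{eq:sel} gives $c_0d^2\leqslant O(\eps d)+O(\eps^2)$. Hence $d=O(\eps)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pulse}]
Apply Lemmas \ref{le:pulse} and \ref{le:select} with $\eps=1/S$, $F_\eps=c(\cdot,\eps)$ and $\gamma=\Gamma$.
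\end{proof}

\subsection{Optimality conditions}

Assume (H8) in the rest of this section. The difference of two states solves a linear equation, so
\begin{equation}\label{eq:var}
z_{\tilde\mu}(t)-z_\mu(t)=\int_{(-\infty,t]}\exp\Bigl(\int_s^t\!\int_0^1H_z\bigl(\tau,(1-\theta)z_\mu+\theta z_{\tilde\mu}\bigr)\dd\theta\dd\tau\Bigr)\dd(\tilde\mu-\mu)(s).
\end{equation}
Fix $I=[t_-,t_+]$. For a strategy supported in $I$, define
\[
\psi_\mu(t)=\exp\int_t^{t_+}H_z(\tau,z_\mu(\tau))\dd\tau,\qquad t\in I.
\]
This is the adjoint state of Pontryagin's principle. We include a proof of the standard facts that we need.

\begin{lemma}\label{le:pmp}
Consider strategies supported in $I$, and let $C>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\mu_n\to\mu$ weakly, then $z_{\mu_n}(t_+)\to z_\mu(t_+)$ and $\psi_{\mu_n}\to\psi_\mu$ uniformly.
\item If $\mu$ maximizes $z(t_+)$ among strategies of cost $C$, then $\psi_\mu=\max_I\psi_\mu$ on $\supp\mu$.
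\item Let $C<M|I|$, and let $u$ maximize $z(t_+)$ among controls $0\leqslant u\leqslant M$ of cost $C$. Then there is $\Lambda$ such that $u=M$ a.e.\ on $\{\psi_u>\Lambda\}$, $u=0$ a.e.\ on $\{\psi_u<\Lambda\}$, and
\[
e^{-LC/M}\max_I\psi_u\leqslant\Lambda\leqslant\max_I\psi_u .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $m_n(t)=\mu_n([t_-,t])$ converge boundedly to $\mu([t_-,t])$, almost everywhere and at $t_+$. The functions $\xi_n=z_{\mu_n}-m_n$ solve $\xi_n'=H(t,\xi_n+m_n)$ with $\xi_n(t_-)=0$. By Gr\"onwall's lemma they converge uniformly to the corresponding function for $\mu$. Both claims follow, the second by dominated convergence.

(b), (c) Both classes are convex. Given a competitor $\tilde\mu$, apply \eqref{eq:var} to $\mu+\eps(\tilde\mu-\mu)$, divide by $\eps$ and let $\eps\to0$. This gives $\int\psi_\mu\dd\tilde\mu\leqslant\int\psi_\mu\dd\mu$. Taking for $\tilde\mu$ an impulse at a maximum point of $\psi_\mu$ proves (b).

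In case (c), the same inequality says that $u$ maximizes a linear functional. The bathtub principle \cite[Theorem 1.14]{ll} then gives a level $\Lambda$ above which $u=M$ and below which $u=0$. Since $C>0$, we have $\Lambda\leqslant\max\psi_u$. The lower bound holds because $\{\psi_u>\Lambda\}$ has measure at most $C/M$ and $\log\psi_u$ is $L$-Lipschitz.
\end{proof}

\subsection{One pulse is optimal, proof of Theorem \ref{th:bang}}

\begin{proof}
Fix $t^*\in\T$.

\medskip\noindent\textbf{Two consequences of strict optimality.}
A free solution with $z(t^*)=z_0\in(0,C^*)$ satisfies $z(t^*+T)<z_0$. Otherwise $z_0\delta_{t^*}+(C^*-z_0)\delta_{t^*+T}$ would be admissible, against (S1). So every free solution with $0\leqslant z<Z$ tends to $0$.

This convergence is uniform in the following sense. If $z(t)\leqslant Z(t)-\sigma$, then $z\leqslant C^*-\sigma e^{-LT}$ at the next time in $t^*+T\mathbb Z$. By comparison with a single solution, for each $\sigma>0$ there is $T_\sigma>0$ such that free solutions satisfy
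\begin{equation}\label{eq:fall}
0\leqslant z(t)\leqslant Z(t)-\sigma\quad\Longrightarrow\quad z(t+T_\sigma)\leqslant\sigma/2 .
\end{equation}

Next, (S3) over one period shows that $H_z(\cdot,0)$ has negative mean and $H_z(\cdot,Z)$ has positive mean. So there are $\delta,\omega>0$ and $N\geqslant1$ such that, for $t\leqslant t'$ and any measurable function $\tilde z$ on $[t,t']$,
\begin{equation}\label{eq:hyp}
\begin{aligned}
\exp\Bigl(\int_t^{t'}H_z(\tau,\tilde z)\dd\tau\Bigr)&\leqslant Ne^{-\omega(t'-t)}&&\text{if }|\tilde z|\leqslant\delta,\\
\exp\Bigl(-\int_t^{t'}H_z(\tau,\tilde z)\dd\tau\Bigr)&\leqslant Ne^{-\omega(t'-t)}&&\text{if }|\tilde z-Z|\leqslant\delta.
\end{aligned}
\end{equation}
Fix $\sigma\in(0,C^*/2)$ with $2N\sigma<\delta$.

\medskip\noindent\textbf{A uniform bound on the duration.}
Let $I=[t_-,t_+]$ be any interval with $|I|\geqslant2T$. Apply Lemma \ref{le:pulse} with $\ell=2C^*/M$. For $M$ large, independently of $I$, it gives an admissible pulse in $I$ of height at most $M$ and cost at most $C^*+\sigma$. By weak compactness and Lemma \ref{le:pmp}(a), the cost attains its minimum among admissible controls $0\leqslant u\leqslant M$ supported in $I$.

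Let $u$ be any such minimizer and $z$ its state. A control whose final state exceeds $Z(t_+)$ stays admissible when multiplied by a factor slightly less than $1$. Hence $z(t_+)=Z(t_+)$, and $u$ maximizes the final state at its own cost. In particular $0\leqslant z\leqslant Z$, and Lemma \ref{le:pmp}(c) applies.

Let $b$ be the first time when $z=Z-\sigma$, and $a$ the last time before $b$ when $z=\sigma$. On $[a,b]$ we have $\sigma\leqslant z\leqslant Z-\sigma$. By \eqref{eq:fall} and Gr\"onwall's lemma, $u$ spends at least $\sigma e^{-LT_\sigma}/2$ on each subinterval of $[a,b]$ of length $T_\sigma$. So $b-a$ is bounded independently of $I$ and $M$.

The strategies $\sigma\delta_a+u\ind{[a,t_+]}\dd t$ and $u\ind{[t_-,b]}\dd t+\sigma\delta_b$ are admissible, so each costs at least $C^*$. Since $\int u\leqslant C^*+\sigma$, we obtain
\[
\int_{t_-}^au\leqslant2\sigma,\qquad\int_b^{t_+}u\leqslant2\sigma .
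\]
By \eqref{eq:var} and \eqref{eq:hyp}, $z\leqslant2N\sigma<\delta$ on $[t_-,a]$ for as long as $z\leqslant\delta$. By continuity, this bound holds on all of $[t_-,a]$. The same argument for $Z-z$, run backwards from $t_+$, gives $Z-z<\delta$ on $[b,t_+]$.

Applying \eqref{eq:hyp} once more, we find
\[
\psi_u(t)\leqslant Ne^{-\omega\dist(t,[a,b])}\max_I\psi_u\qquad(t\in I).
\]
By Lemma \ref{le:pmp}(c), $u$ vanishes beyond a fixed distance from $[a,b]$. Its support therefore has diameter at most some $D_0\geqslant T$, independent of $I$ and of large $M$.

By periodicity, the minimal cost is then the same for all $I$ with $|I|\geqslant D_0+T$. So it equals $V_M$, which is attained. Every minimizer of $V_M$ can be translated, by a multiple of $T$, to have support in $[0,D_0+T]$. From now on $I=[-T,D_0+2T]$.

\medskip\noindent\textbf{The minimizers are pulses.}
Suppose that $M_n\to\infty$ and that $u_n$ are minimizers, supported in $[0,D_0+T]$, which are not pulses of height $M_n$. Write $z_n,\psi_n,\Lambda_n$ for the associated objects. The costs tend to $C^*$ by Theorem \ref{th:all}(i) and (S1). A subsequence converges weakly to a strategy of cost $C^*$, which is admissible by Lemma \ref{le:pmp}(a). By (S1) it is $C^*\delta_{t^*}$, after renaming $t^*\in\T$.

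By (S3), the uniform limit $\psi$ of $\psi_n$ has its only maximum at $t^*$, which is interior to $I$. By Lemma \ref{le:pmp}(c), $\Lambda_n\to\psi(t^*)$. So the convex hull $[a_n,b_n]$ of $\{\psi_n\geqslant\Lambda_n\}$ shrinks to $t^*$. For large $n$,
\[
\psi_n(a_n)=\psi_n(b_n)=\Lambda_n,\qquad z_n(a_n)=0 .
\]
Since $u_n$ is not $M_n\ind{[a_n,b_n]}$, we cannot have $\psi_n>\Lambda_n$ throughout $(a_n,b_n)$. Hence the $\C1$ function $\psi_n$ attains its minimum over $[a_n,b_n]$ at an interior point $\tau_n$. There,
\[
\psi_n(\tau_n)\leqslant\Lambda_n,\qquad H_z(\tau_n,z_n(\tau_n))=0 .
\]

Consider the Lipschitz function $\mathcal H_n=\psi_nH(t,z_n)+M_n(\psi_n-\Lambda_n)_+$. We have $\psi_n'=-H_z\psi_n$, and $\psi_n'=0$ almost everywhere on $\{\psi_n=\Lambda_n\}$. Therefore, almost everywhere,
\[
\mathcal H_n'=\psi_nH_t(t,z_n)+\bigl(M_n\ind{\{\psi_n>\Lambda_n\}}-u_n\bigr)\psi_n'=\psi_nH_t(t,z_n).
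\]
This is bounded uniformly in $n$. Since $\mathcal H_n(a_n)=0$ and $\tau_n-a_n\to0$, we get $H(\tau_n,z_n(\tau_n))\to0$. Any limit point of $z_n(\tau_n)$ is then a common zero of $H(t^*,\cdot)$ and $H_z(t^*,\cdot)$ in $[0,C^*]$. This contradicts (S2).

\medskip\noindent\textbf{Expansion.}
Let $\ell_M(t)$ be the length for which the pulse of height $M$ ending at $t$ gives $z(t)=Z(t)$. The final state is continuous and strictly increasing in the length. By Lemma \ref{le:pulse}, for large $M$ it exceeds $Z(t)$ when the length is $(1+\max Z)/M$. So $\ell_M$ is well defined, continuous and $O(1/M)$. Lemma \ref{le:pulse} then gives
\[
M\ell_M(t)=c(t,\ell_M(t))=Z(t)+\frac{Z(t)\Gamma(t)}M+O(M^{-2}).
\]
We have shown that $V_M=\min_tM\ell_M(t)$. Lemma \ref{le:select} with $\gamma=Z\Gamma$ yields the asymptotics.

Finally, let $t^*\in\T$ and $0<z_0<C^*$. Release $z_0$ at $t^*$ and complete up to $Z$ at $t^*+\eps$. Since $Z'(t^*)=0$, this costs $C^*-\eps H(t^*,z_0)+o(\eps)$. So (S1) forces $H(t^*,\cdot)\leqslant0$ on $[0,C^*]$. By (S2) this function is not identically zero, and hence $\Gamma(t^*)>0$.
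\end{proof}

\subsection{Sufficient conditions, proofs of Propositions \ref{pr:star} and \ref{pr:merge}}

\begin{proof}[Proof of Proposition \ref{pr:star}]
The function $R$ of \eqref{eq:w} is now negative for $0<w<1$, and $R_w(t,0)<0<R_w(t,1)$. If $\mu$ is admissible and $|\mu|\leqslant C^*$, then equality holds in \eqref{eq:calib}. So $w=0$ almost everywhere before $t_1$, and nothing is released before $t_1$. Thus $\mu(\{t_1\})\geqslant Z(t_1)\geqslant C^*$, which proves (S1).

Next, $H(t,z)=zZ'/Z+Z\,R(t,z/Z)$, so $H_z=Z'/Z+R_w$. Since $Z'(t^*)=0$, we get (S2). Integrating and using $Z\geqslant Z(t^*)$ gives (S3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:merge}]
Fix $t_-$. For $t\geqslant t_-$ and $0<c\leqslant C^*$, let
\[
F(t,c)=\max_{t_-\leqslant s\leqslant t}z_{c\delta_s}(t).
\]
Since $c\leqslant Z(s)$ for all $s$, we have $F(t,c)\leqslant Z(t)$, with strict inequality if $c<C^*$.

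\medskip\noindent\textbf{Merging impulses.} We claim that
\begin{equation}\label{eq:merge}
z_\mu(t)\leqslant F(t,|\mu|)\qquad\text{if }\supp\mu\subset[t_-,t]\text{ and }0<|\mu|\leqslant C^*.
\end{equation}
First maximize $z(t)$ over the strategies $c_1\delta_s+(c-c_1)\delta_t$, with $(s,c_1)\in[t_-,t]\times[0,c]$. Suppose that a maximizer has $s<t$ and $0<c_1<c$. The free solution from $(s,c_1)$ is at least $c_1$ on $[s,t]$, since otherwise delaying the first impulse would increase $z(t)$. Stationarity in $c_1$ gives $\int_s^tH_z=0$ along this solution, against (E1). So the maximum is $F(t,c)$.

Thus the first two atoms of a finite sum can be replaced by one atom of the same total mass, placed no later than the second, without lowering the later states. By induction, \eqref{eq:merge} holds for finite sums of atoms. It holds in general by density and Lemma \ref{le:pmp}(a). In particular, no admissible strategy costs less than $C^*$.

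\medskip\noindent\textbf{Case of equality.} Let $\mu$ be admissible, with cost $C^*$ and support in $I=[t_-,t_+]$. By \eqref{eq:merge}, it maximizes $z(t_+)$ at this cost. Suppose that the convex hull $[a,b]$ of its support is not a point.

Take $t\in(a,b)$ and set $c=\mu([t_-,t])\in(0,C^*)$. Choose $s\leqslant t$ attaining $F(t,c)$. By \eqref{eq:merge}, $\tilde\mu=c\delta_s+\mu|_{(t,t_+]}$ does at least as well as $\mu$. So it is also a maximizer, and $z_\mu(t)=F(t,c)$.

Let $t'\geqslant t$ be the least point of the support of $\mu|_{(t,t_+]}$, and suppose that $s<t'$. On $[s,t')$ the state of $\tilde\mu$ is free. It is at least $c$ there, by the delaying argument above. Lemma \ref{le:pmp}(b) gives $\psi_{\tilde\mu}(s)=\psi_{\tilde\mu}(t')$, which contradicts (E1). Hence $s=t=t'$.

So every $t\in(a,b)$ belongs to $\supp\mu$ and satisfies $z_\mu(t)=\mu([t_-,t])\in(0,C^*)$. By \eqref{eq:z}, $H(t,z_\mu(t))=0$ almost everywhere on $(a,b)$. By Lemma \ref{le:pmp}(b), $\psi_\mu$ is constant there, so $H_z(t,z_\mu(t))=0$ almost everywhere too. This contradicts (E2). Therefore $\mu$ is a single impulse, and admissibility places it in $\T$.
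\end{proof}

\section{Application to population replacement with \textit{Wolbachia}}\label{sec:wol}

\subsection{Scalar control equation and main statement}

Let $b\in(0,1)$ be the ratio of the fecundities of infected and wild mosquitoes. Let $0<d_1<d_2$ be the wild and infected death rates, and $s_h\in(0,1]$ the rate of cytoplasmic incompatibility. As in \cite{almeida19,nnv}, we assume $1-s_h<bd_1/d_2$. Then
\[
\theta_d=\frac{1-b}{s_h}\quad\text{and}\quad\bar\theta=\frac1{s_h}\Bigl(1-\frac{bd_1}{d_2}\Bigr)
\]
satisfy $0<\theta_d<\bar\theta<1$. The number $\bar\theta$ is the invasion threshold in a constant environment.

Let $K$ be $\C2$, positive and $T$-periodic, and recall that $\kappa=K'/K$. With $Q(p)=(1-p)(1-s_hp)+bp$, the large-fecundity model of \cite[Subsection 4.1]{nnv} is \eqref{eq:p} with
\[
f(t,p)=\frac{s_hp(1-p)}{Q(p)}\bigl[\kappa(t)(p-\theta_d)+d_2(p-\bar\theta)\bigr],\qquad g(p)=\frac{(1-p)(1-s_hp)}{Q(p)}.
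\]
This reduction is proved in \cite{almeida19} for constant $K$ and derived formally in \cite{nnv} for variable $K$. We take it as our model. Hypotheses (H1)--(H6) and (H8) hold; for (H4), use that $\kappa$ has zero mean. We have
\begin{equation}\label{eq:AB}
h=\kappa A+B,\qquad A=\frac{s_hp(p-\theta_d)}{1-s_hp}=\frac{bp}{1-s_hp}-p,\qquad B=\frac{d_2s_hp(p-\bar\theta)}{1-s_hp}=\frac{d_1bp}{1-s_hp}-d_2p .
\end{equation}

\begin{theorem}\label{th:wol}
The function $A/G$ has a unique maximum point $\theta_c$ in $(0,1)$. It depends only on $b$ and $s_h$, and $\theta_c>(1+\theta_d)/2$.
\begin{enumerate}[label=(\roman*)]
\item For every $K$, the $T$-periodic solution with values in $(0,1)$ is unique, and $C^*\leqslant G(\bar\theta)\min K$.
\item If $\bar\theta\leqslant\theta_c$, single impulses are strictly optimal for every $T$ and every $K$. In particular $V_\infty=C^*$, and all conclusions of Theorem \ref{th:bang} hold.
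\item If $\bar\theta>\theta_c$, then for every $T$ there is a smooth, positive, $T$-periodic $K$ for which some admissible strategy made of two impulses costs less than $C^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (ii) contains all parameters with $\bar\theta\leqslant1/2$. The values used in \cite{nnv} are $b=0.75$, $d_1/d_2=0.9$ and $s_h=0.9$, which give $\bar\theta=13/36$. So the single plateau seen in the simulations of \cite[Subsection 4.5]{nnv} is the exact form of the optimal control for large $M$, whatever the seasonal profile. We do not estimate $M_0$. The uniqueness in (i) was obtained in \cite[Lemma 2]{nnv} for small $d_2-d_1$.
\end{remark}

\begin{remark}
Case (iii) occurs for all $b$ and $s_h$ with $\theta_d<1$, because $\bar\theta\to1$ as $d_1/d_2$ decreases to $(1-s_h)/b$. The capacities built there vary abruptly. They show that the criterion is sharp for the scalar model, and are not meant as realistic climates.
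\end{remark}

\subsection{Properties of the coefficients}

We regard $A$ and $B$ as functions of $y=G(p)$. A subscript $y$ denotes the derivative in $y$, so $A_y=g\,\mathrm dA/\mathrm dp$. Set $y_d=G(\theta_d)$ and $\bar y=G(\bar\theta)$. For $y>0$, $A$ has the sign of $y-y_d$ and $B$ has the sign of $y-\bar y$. Define
\[
E=y+A,\qquad q=\frac{yA_y-A}{E},\qquad r=E\Bigl(\frac BE\Bigr)_y,\qquad D=AB_y-A_yB .
\]
Expanding the definitions gives
\begin{equation}\label{eq:id}
1+q=\frac{yE_y}{E},\qquad D+Bq=Ar .
\end{equation}

\begin{lemma}\label{le:alg}
\begin{enumerate}[label=(\alph*)]
\item $E_y(0)=b$ and $E_y>b$ for $y>0$. Hence $E>0$ and $1+q>0$ for $y>0$.
\item There is $\theta_c\in\bigl(\frac{1+\theta_d}2,1\bigr)$ such that, with $y_c=G(\theta_c)$, one has $q>0$ on $(0,y_c)$ and $q<0$ on $(y_c,\infty)$.
\item $r>0$ on $(0,\bar y]$.
\item $D>0$ on $(0,\infty)$. The function $\nu=-D/B$ is increasing on $(0,\bar y)$, with $\nu<q$ on $(0,y_d)$ and $\nu>q$ on $(y_d,\bar y)$.
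\end{enumerate}
\end{lemma}

Since $q$ has the sign of $(A/y)_y$, part (b) proves the opening assertion of Theorem \ref{th:wol}.

\begin{proof}
In this proof, primes denote derivatives in $p$.

(a) From $G'=1+\frac{bp}{(1-p)(1-s_hp)}$ and $A'=\frac b{(1-s_hp)^2}-1$ we get
\[
E_y=\frac{b(1-s_hp^2)}{(1-s_hp)Q(p)}.
\]
For $0<p<1$ we have $Q<1$ and $1-s_hp^2>1-s_hp$, so $E_y>b$.

(b) For $c>0$, the equation $E_y=c$ reads $c(1-s_hp)Q(p)-b(1-s_hp^2)=0$. This cubic is nonnegative at $p=1/s_h$ and tends to $-\infty$ as $p\to+\infty$. It thus has a root in $[1,\infty)$, and at most two roots in $(0,1)$.

Suppose that the analytic function $E_y$ had a local minimum at some $p_0\in(0,1)$. Values slightly above this minimum would be taken on both sides of $p_0$. By (a), they would be taken a third time further to the left, which is impossible. So $E_y$ is either strictly increasing, or strictly increasing and then strictly decreasing.

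Now $yA_y-A$ vanishes at $0$ and has derivative $yE_{yy}$. It is therefore either always positive, or positive and then negative. The first case would make $A/G$ increasing on $(0,1)$. If $s_h<1$, this is false because $A/G\to0^+$ as $p\to1$. If $s_h=1$, then $G=p+\frac{bp}{1-p}+b\log(1-p)$ and $A-G=-2p-b\log(1-p)$. So $A/G\to1^+$, and it is false again. This defines $\theta_c$.

Finally, for $\theta_d<p\leqslant(1+\theta_d)/2$ we have $A'>0$ and $G>p$. Hence
\[
A'G-AG'>pA'-AG'=\frac{bs_hp^2(1+\theta_d-2p)}{(1-p)(1-s_hp)^2}\geqslant0,
\]
which gives $\theta_c>(1+\theta_d)/2$.

(c) Write $B/E=(B/p)/(E/p)$. On $(0,\bar\theta]$, the numerator is nonpositive and has positive derivative. The denominator $G/p+A/p$ is positive, and it is increasing by \eqref{eq:AB} and the convexity of $G$. So the quotient has positive derivative.

(d) We have $B/A=d_2(p-\bar\theta)/(p-\theta_d)$ and $D=A^2(B/A)_y$. Therefore
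\begin{equation}\label{eq:D}
D=d_2s_h^2(\bar\theta-\theta_d)\frac{p^2(1-p)}{(1-s_hp)Q},\qquad
\nu=s_h(\bar\theta-\theta_d)\,\frac pQ\,\frac{1-p}{\bar\theta-p}.
\end{equation}
Since $(Q/p)'=s_h-p^{-2}<0$ and $\bar\theta<1$, both fractions in $\nu$ are positive and increasing on $(0,\bar\theta)$. By \eqref{eq:id}, $\nu-q=Ar/|B|$ on $(0,\bar y)$. By (c), this has the sign of $A$.
\end{proof}

\subsection{The periodic solution, proof of Theorem \ref{th:wol}(i)}

On $(y_d,\infty)$, let $\beta=B/A$, let $\Psi$ be an antiderivative of $1/A$, and let $\chi(y)=\Psi(y)+\log y$. All three have positive derivative, and $\beta(\bar y)=0$. Write $k=\log K$. By \eqref{eq:AB}, free solutions above $y_d$ satisfy
\begin{equation}\label{eq:Psi}
\bigl(\Psi(y)-k\bigr)'=\beta(y).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:wol}(i)]
At the level $y_d$, a free solution has derivative $B(y_d)<0$. So it meets this level at most once, and a periodic solution never meets it. A periodic solution in $(0,y_d)$ would give $0=\int_0^Ty'/A=\int_0^TB/A>0$. So positive periodic solutions lie above $y_d$, and satisfy $\int_0^T\beta(y)=0$ by \eqref{eq:Psi}. Solutions are ordered and $\beta$ is strictly increasing, so there is only one.

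By \eqref{eq:Psi}, $Y=\bar y$ at any maximum point of the periodic function $\Psi(Y)-k$. Hence
\begin{equation}\label{eq:bound}
\Psi(Y(t))-k(t)\leqslant\Psi(\bar y)-\min k\qquad\text{for all }t.
\end{equation}
At a minimum point of $K$, this gives $Y\leqslant\bar y$. So $C^*\leqslant\bar y\min K$.
\end{proof}

\subsection{One release is optimal, proof of Theorem \ref{th:wol}(ii)}

The main point is (E1). The difficulty is that $H_z$ contains $\kappa$, whose sign and size are arbitrary. We remove $\kappa$ by subtracting the time derivative of a suitable function.

Let $v=yA/E$, and let $\Phi_\sigma$ be the flow of $-v$ on $(0,\infty)$. For $\sigma\geqslant0$ and $y\neq y_d$, the point $\Phi_\sigma(y)$ lies between $y$ and $y_d$ and differs from $y_d$. Above $y_d$ we have $\chi_y=1/v$, so
\begin{equation}\label{eq:flow}
\chi(\Phi_\sigma(y))=\chi(y)-\sigma\qquad(y>y_d).
\end{equation}

\begin{lemma}\label{le:key}
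If $\bar\theta\leqslant\theta_c$, then (E1) holds.
\end{lemma}

\begin{proof}
Let $z=Ky$ be as in (E1). Since $z(t_0)\leqslant C^*\leqslant Z(t_0)$, we have $y\leqslant Y$. On $[t_0,t_1]$, define the $\C1$ functions
\[
\lambda(t)=\log\frac{z(t)}{z(t_0)}\geqslant0,\qquad
\hat y(t)=\Phi_{\lambda(t)}(y(t)),\qquad
\rho(t)=\int_0^{\lambda(t)}q\bigl(\Phi_\sigma(y(t))\bigr)\dd\sigma .
\]

\noindent\textbf{A bound on $\hat y$.} When $y>y_d$, relations \eqref{eq:flow} and \eqref{eq:bound} and part (i) give
\begin{equation}\label{eq:hat}
\chi(\hat y)=\Psi(y)-k+\log z(t_0)\leqslant\Psi(\bar y)-\min k+\log(\bar y\min K)=\chi(\bar y).
\end{equation}
So $\hat y\leqslant\bar y\leqslant y_c$, and $q(\hat y)\geqslant0$. This is the only use of the assumption $\bar\theta\leqslant\theta_c$.

\medskip\noindent\textbf{Elimination of $\kappa$.} We have $\lambda'=\kappa+y'/y=(\kappa E+B)/y$, so $\kappa=(y\lambda'-B)/E$. Substituting in $y'=\kappa A+B$ and in $H_z=\kappa E_y+B_y$ gives
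\[
y'=v(y)\lambda'+\frac{yB}E,\qquad H_z=(1+q(y))\lambda'+r(y).
\]
For $y\neq y_d$ we have $\partial_y\Phi_\sigma(y)=v(\Phi_\sigma(y))/v(y)$. Hence
\[
\partial_y\int_0^\lambda q(\Phi_\sigma(y))\dd\sigma=\frac{q(y)-q(\Phi_\lambda(y))}{v(y)}.
\]
By the chain rule, $\rho'=q(y)\lambda'+\bigl(q(y)-q(\hat y)\bigr)B(y)/A(y)$. Together with \eqref{eq:id}, this yields
\begin{equation}\label{eq:key}
H_z-(\lambda+\rho)'=\frac{D(y)+B(y)\,q(\hat y)}{A(y)}
\end{equation}
whenever $y\neq y_d$, that is, at all times but at most one.

\medskip\noindent\textbf{Sign.} For $y<\bar y$, the numerator in \eqref{eq:key} equals $|B(y)|\bigl(\nu(y)-q(\hat y)\bigr)$. We use Lemma \ref{le:alg}(d) in three cases.
\begin{itemize}
\item If $y<y_d$, then $y\leqslant\hat y<y_d$, so $\nu(y)\leqslant\nu(\hat y)<q(\hat y)$. The numerator and $A$ are both negative.
\item If $y_d<y<\bar y$, then $y_d<\hat y\leqslant y$, so $\nu(y)\geqslant\nu(\hat y)>q(\hat y)$. Both are positive.
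\item If $y\geqslant\bar y$, then $D>0$, $B\geqslant0$ and $q(\hat y)\geqslant0$. Both are positive.
\end{itemize}
So the right-hand side of \eqref{eq:key} is positive. Since $\lambda(t_0)=\rho(t_0)=0$, Lemma \ref{le:alg}(a) gives
\[
\int_{t_0}^{t_1}H_z\dd t>\lambda(t_1)+\rho(t_1)=\int_0^{\lambda(t_1)}(1+q)\bigl(\Phi_\sigma(y(t_1))\bigr)\dd\sigma\geqslant0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wol}(ii)]
For $y=z/K>0$ we have
\[
H=KE\Bigl(\kappa+\frac BE\Bigr),\qquad H_z=E_y\Bigl(\kappa+\frac BE\Bigr)+r .
\]
Set $\kappa_0=-\lim_{y\to0}B/E=(d_2-bd_1)/b$. Then $H_z(t,0)=b(\kappa(t)-\kappa_0)$. By Lemma \ref{le:alg}(c), $B/E>-\kappa_0$ on $(0,\bar y]$.

\medskip\noindent\textbf{Conditions (S1) and (S2).} If $0<z\leqslant C^*$, then $y\leqslant\bar y$ by (i). So $H=0$ implies $H_z=r>0$, which is (E2). Lemma \ref{le:key} and Proposition \ref{pr:merge} now give (S1).

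For (S2), only the point $z=0$ remains. If $t^*\in\T$, then $H(t^*,C^*)=Z'(t^*)=0$. So $\kappa(t^*)=-(B/E)(Y(t^*))<\kappa_0$, and $H_z(t^*,0)<0$.

\medskip\noindent\textbf{Condition (S3).} Its second inequality is (E1) for $z=Z$ and $t_0=t^*$. The first amounts to
\begin{equation}\label{eq:S3}
k(t^*)-k(t)<\kappa_0(t^*-t)\qquad(t<t^*).
\end{equation}
Put $\hat Y=\Phi_{\log(Z/C^*)}(Y)$ on $\R$. Then $y_d<\hat Y\leqslant Y$. As in \eqref{eq:hat}, we have $\chi(\hat Y)=\Psi(Y)-k+\log C^*$ and $\hat Y\leqslant\bar y$. Since $\Psi(\hat Y)\leqslant\Psi(Y)$, it follows that
\[
\log\hat Y\geqslant\log C^*-k,\qquad\text{with equality at }t^*.
\]
By \eqref{eq:Psi}, $(\chi(\hat Y))'=\beta(Y)\geqslant\beta(\hat Y)$. Since $\chi_y=E/(yA)$, this gives $(\log\hat Y)'\geqslant(B/E)(\hat Y)>-\kappa_0$. Hence
\[
k(t^*)-k(t)\leqslant\log\hat Y(t)-\log\hat Y(t^*)<\kappa_0(t^*-t),
\]
which is \eqref{eq:S3}.
\end{proof}

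\subsection{Two releases can be cheaper, proof of Theorem \ref{th:wol}(iii)}

\begin{proof}
Assume $y_c<\bar y$. We prescribe the periodic solution first, and then recover $K$ from \eqref{eq:Psi}. Note that $\beta$ increases to the finite limit $\beta_\infty=d_2(1-\bar\theta)/(1-\theta_d)>0$. Also $\Psi(y)\to\infty$ as $y\to\infty$, because $A/y$ is bounded above.

\medskip\noindent\textbf{Construction of $K$.} For $y_1<\bar y$ close to $\bar y$, define $\tau\in(0,T)$ and $y_0<y_1$ by
\[
\tau\beta_\infty+(T-\tau)\beta(y_1)=0,\qquad\chi(y_1)-\chi(y_0)=\tau\beta_\infty .
\]
As $y_1\to\bar y$, we have $\tau\to0$ and $y_0\to\bar y$. Fix $y_1$ so that $y_c<y_0<y_1$.

Let $\gamma$ be the $T$-periodic function equal to $\beta_\infty$ on $(0,\tau)$ and to $\beta(y_1)$ on $(\tau,T)$. It has zero mean. For large $n$, choose smooth $T$-periodic functions $\gamma_n$ of zero mean, converging to $\gamma$ almost everywhere, such that
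\[
\beta(y_0)\leqslant\gamma_n<\beta_\infty,\qquad\gamma_n(0)=\beta(y_0),\qquad\gamma_n(\tau)=\beta(y_1),\qquad\gamma_n\geqslant\beta(y_1)\ \text{ on }\bigl[\tfrac1n,T-\tfrac1n\bigr].
\]
To obtain them, first approximate $\gamma$ from below under these four constraints. Then restore the zero mean by adding a small multiple of a fixed nonnegative bump supported in $(\tau,T)$. Set
\[
Y_n=\beta^{-1}(\gamma_n),\qquad J_n(t)=\int_0^t\gamma_n,\qquad K_n=\exp\bigl(\Psi(Y_n)-J_n\bigr).
\]
The function $K_n$ is smooth, positive and $T$-periodic. By \eqref{eq:Psi} and part (i), $Y_n$ is its periodic solution.

\medskip\noindent\textbf{Cost of one release.} We have $\log(K_nY_n)=\chi(Y_n)-J_n$. The functions $J_n$ converge uniformly to $\int_0^t\gamma$. This limit vanishes at $0$ and $T$, and has its maximum $\tau\beta_\infty$ at $\tau$.

On $[\frac1n,T-\frac1n]$ we get $\log(K_nY_n)\geqslant\chi(y_1)-\tau\beta_\infty-o(1)=\chi(y_0)-o(1)$. On the rest of $[0,T]$ the same bound holds, because $Y_n\geqslant y_0$ and $J_n=o(1)$ there. With $Z_0=e^{\chi(y_0)}$, we conclude that
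\begin{equation}\label{eq:Z0}
K_n(0)y_0=Z_0,\qquad K_n(\tau)y_1\to Z_0,\qquad\min K_nY_n\to Z_0 .
\end{equation}

\noindent\textbf{Cost of two releases.} Fix a small $\eps>0$. At time $0$, release the amount that brings $y$ to $\Psi^{-1}(\Psi(y_0)-\eps)$. At time $\tau$, complete up to $Y_n(\tau)=y_1$.

Let $\tilde\beta=\beta\circ\Psi^{-1}$ and $X_n=\Psi(Y_n)$. Between the two releases, the gap $\Delta_n=X_n-\Psi(y)$ solves
\[
\Delta_n'=\tilde\beta(X_n)-\tilde\beta(X_n-\Delta_n),\qquad\Delta_n(0)=\eps .
\]
By \eqref{eq:D}, $\tilde\beta'=D/A$ is bounded by some $L_0$ on $[\Psi(y_c),\infty)$. Take $\eps$ with $\eps e^{L_0T}<\Psi(y_0)-\Psi(y_c)$. Then $y$ stays above $y_c$, and $\eps\leqslant\Delta_n\leqslant\eps e^{L_0T}$ on $[0,\tau)$.

Now $X_n\to\infty$ almost everywhere on $(0,\tau)$, and $\tilde\beta$ has a finite limit at $+\infty$. By dominated convergence, $\Delta_n(\tau^-)\to\eps$. By \eqref{eq:Z0}, the total cost tends to
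\[
Z_0\Bigl[\frac{\Psi^{-1}(\Psi(y_0)-\eps)}{y_0}+1-\frac{\Psi^{-1}(\Psi(y_1)-\eps)}{y_1}\Bigr]
=Z_0\Bigl[1-\eps\Bigl(\frac{A(y_0)}{y_0}-\frac{A(y_1)}{y_1}\Bigr)+O(\eps^2)\Bigr].
\]
The function $A/y$ is strictly decreasing on $(y_c,\infty)$, so this limit is less than $Z_0$ for small $\eps$. Fix such an $\eps$. For $n$ large, the two releases then cost less than $\min K_nY_n$, which is the constant $C^*$ for $K_n$.
\end{proof}

\end{document}
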